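\documentclass[a4paper,10pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks]{hyperref}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{definition}{Definition}[subsection]
\newtheorem{proposition}{Proposition}[subsection]
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Oad}{\mathcal{O}_{\mathrm{ad}}}
\newcommand{\Vad}{\mathcal{V}_{\mathrm{ad}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Least-squares reconstruction of a Robin boundary: an elementary existence proof for compact classes of shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns the recovery of an interior Robin boundary by least-squares tracking of the Neumann or the Dirichlet data on the exterior boundary.
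Afraites and Rabago treated the existence of optimal shapes for these two formulations by two different arguments.
We give one short proof for both. It applies to $\mathcal{C}^{1}$-compact families of regular simple planar curves, to closed uniformly $\mathcal{C}^{1,1}$ families in any dimension, and to every family of Lipschitz inclusions that is compact for convergence in measure and in perimeter.
The proof rests on the divergence theorem and on weak compactness in $L^{2}$. It needs no uniform extension or trace theorem, no elliptic regularity, and no change of variables.
An example shows that, for general data, the uniform $\mathcal{C}^{1,1}$ bound cannot be replaced by a uniform cone condition.
\end{abstract}

\section{Introduction}\label{sec:intro}

We consider a body $\Omega$ whose outer boundary $\Sigma$ can be probed and whose inner boundary $\Gamma$ is hidden.
A potential $u$ with Cauchy data $(f,g)$ on $\Sigma$ satisfies the overdetermined system
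\begin{equation}\label{eq:gip}
 -\Delta u=0\ \text{ in }\Omega,\qquad
 u=f,\quad \partial_{\nu}u=g\ \text{ on }\Sigma,\qquad
 \partial_{\nu}u+\alpha u=0\ \text{ on }\Gamma,
\end{equation}
where $\nu$ is the unit normal pointing out of $\Omega$. The coefficient $\alpha$ is a given Lipschitz function on $\R^{d}$ with $\alpha\geqslant\alpha_{0}>0$.

\begin{problem}\label{prob}
Knowing $\Sigma$, $\alpha$, and $(f,g)$, find $\Gamma$ for which \eqref{eq:gip} has a solution.
\end{problem}

Problem \ref{prob} models the detection of corrosion and of cavities.
One Cauchy pair need not determine $\Gamma$ \cite{CK07}, whereas two suitable pairs do \cite{Bac09}.
In computations one minimizes a misfit functional over a class of shapes; see \cite{AR24,ECAR26}.
Whether the minimum is attained is a delicate matter, because rapid oscillations of $\Gamma$ may alter the Robin coefficient in the limit \cite{DD97}.

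Afraites and Rabago addressed this question in \cite[Thm.~2.1.1]{AR24} for the tracking of Neumann data and in \cite[Thm.~2.2.1]{AR24} for the tracking of Dirichlet data.
Both of their arguments use the uniform extension operators of Chenais \cite{Che75}.
The first also uses uniform Poincar\'e and trace inequalities \cite{BC07,BNC08}, compact embeddings into fractional Sobolev spaces, $\mathcal{C}^{2}$ convergence of the curves, and weak $H^{2}$ convergence of the states.

Several other methods are available for varying domains.
One can transport the equations to a fixed domain \cite{MS76}, after constructing the transformations and estimating their Jacobians.
Under a uniform ball condition, existence theorems for related functionals were obtained with local charts in \cite{Dal20}, and more briefly with tubular coordinates in \cite{PRS22}.
Robin problems on uniform extension domains are treated by Mosco convergence in \cite{HRT21}.
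The work closest to our argument is that of Bucur, Giacomini, and Trebeschi \cite{BGT16}.
They proved stability of the Robin Laplacian when Lipschitz domains converge in the complementary Hausdorff sense together with their volumes and perimeters. Their proof avoids extension operators by using the theory of functions of bounded variation and a Faber--Krahn inequality.

Our purpose is to show that the existence question needs none of this machinery.
Both cost functionals measure the $L^{2}$ distance from $(f,g)$ to a Cauchy pair of the current domain.
Along a minimizing sequence these pairs are therefore bounded, and this bounds the energy of the states at once.
Since a norm is weakly lower semicontinuous, it only remains to prove that \emph{a weak limit of Cauchy pairs is a Cauchy pair}.
We deduce this from the divergence theorem, applied with one smooth vector field that approximates the normal of the limit boundary.

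The ingredients have precedents.
The perimeter condition and the extension of the states by zero appear in \cite{BGT16}.
The Robin term is turned into a volume integral in \cite{AR24}, by means of a Lipschitz extension of the exact normal.
Approximating a normal by a continuous field is familiar from Reshetnyak's continuity theorem \cite[Thm.~2.39]{AFP00}.
We do not invoke these results. Our contribution is the reduction to weak closedness and its direct proof.

We now fix the setting.
Let $D\subset\R^{d}$, $d\geqslant2$, be a bounded Lipschitz domain and let $\Sigma=\partial D$. Put
\[
 \mathcal{L}:=\{\Omega=D\setminus\overline{\omega}\mid \omega\Subset D\text{ is non-empty, open, and Lipschitz, and $\Omega$ is connected}\}.
\]
We write $\Gamma=\partial\omega$ and denote its surface measure by $|\Gamma|$.
The symbols $\omega_{n}$, $\Gamma_{n}$, $\nu_{n}$ refer to a domain $\Omega_{n}$.
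The data $f\in H^{1/2}(\Sigma)$ and $g\in L^{2}(\Sigma)$ are arbitrary; they need not come from a solution of \eqref{eq:gip}.

\begin{remark}\label{rem:reading}
The class in \cite[Thm.~2.2.1]{AR24} consists of $\mathcal{C}^{1,1}$ inclusions kept at a fixed distance from $\Sigma$, and its definition displays no uniform $\mathcal{C}^{1,1}$ constant.
The proof given there, however, takes the class to be compact and uses one Lipschitz extension of the normal along a whole sequence of domains.
We make this uniformity explicit through the ball condition \eqref{eq:ball} below.
If the data are generated by a member of the class, no uniformity is needed, since that member has zero cost.
For general data, Proposition \ref{prop:example} shows that the statement without uniformity is false, even if all the domains have a common cone property.
\end{remark}

Section \ref{sec:formulations} describes the two cost functionals and the admissible classes.
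Section \ref{sec:existence} contains the existence theorem, its proof, and the example. Section \ref{sec:conclusion} concludes.

\section{Shape optimization formulations}\label{sec:formulations}

\subsection{Tracking the Neumann or the Dirichlet data}

For $\Omega\in\mathcal{L}$, the form
\[
 a_{\Omega}(u,\psi):=\int_{\Omega}\nabla u\cdot\nabla\psi\,dx+\int_{\Gamma}\alpha u\psi\,ds
\]
is continuous and coercive on $H^{1}(\Omega)$.
The Lax--Milgram lemma thus defines two states $u_{D},u_{N}\in H^{1}(\Omega)$ by
\begin{align*}
 &u_{D}=f\text{ on }\Sigma,\quad a_{\Omega}(u_{D},\psi)=0
   &&\text{for all $\psi\in H^{1}(\Omega)$ vanishing on $\Sigma$},\\
 &a_{\Omega}(u_{N},\psi)=\int_{\Sigma}g\psi\,ds
   &&\text{for all $\psi\in H^{1}(\Omega)$}.
\end{align*}
The cost functionals are
\[
 J_{N}(\Omega):=\frac12\int_{\Sigma}(\partial_{\nu}u_{D}-g)^{2}\,ds,
 \qquad
 J_{D}(\Omega):=\frac12\int_{\Sigma}(u_{N}-f)^{2}\,ds.
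\]
We set $J_{N}(\Omega)=+\infty$ if the weak normal derivative $\partial_{\nu}u_{D}$ is not in $L^{2}(\Sigma)$. This does not occur under the smoothness assumptions of \cite{AR24}.

\begin{definition}
We call $(p,q)\in L^{2}(\Sigma)^{2}$ a \emph{Cauchy pair} of $\Omega\in\mathcal{L}$ if some $u\in H^{1}(\Omega)$ satisfies
\begin{equation}\label{eq:pair}
 u=p\ \text{ on }\Sigma,\qquad a_{\Omega}(u,\psi)=\int_{\Sigma}q\psi\,ds\quad\text{for all }\psi\in H^{1}(\Omega).
\end{equation}
\end{definition}

By uniqueness of the states, $(f,q)$ is a Cauchy pair exactly when $q=\partial_{\nu}u_{D}$, and $(p,g)$ is one exactly when $p=u_{N}|_{\Sigma}$.

\subsection{Admissible domains}

\begin{definition}
Let $\Omega_{n},\Omega\in\mathcal{L}$. We say that $\Omega_{n}\to\Omega$ \emph{strictly} if
\[
 \chi_{\Omega_{n}}\to\chi_{\Omega}\ \text{ in }L^{1}(D)
 \qquad\text{and}\qquad
 \limsup_{n\to\infty}|\Gamma_{n}|\leqslant|\Gamma|.
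\]
A family is \emph{strictly compact} if each of its sequences has a subsequence converging strictly to one of its members.
\end{definition}

Two types of families $\Oad\subset\mathcal{L}$ are of particular interest.
\begin{description}
\item[(I) Planar curves.]
Here $d=2$ and $\Oad=\{D\setminus\overline{\omega(\phi)}\mid\phi\in\Vad\}$.
The set $\Vad$ is compact in the $\mathcal{C}^{1}$ topology and consists of $1$-periodic curves that are injective on $(0,1]$ and have nowhere vanishing derivative. The set $\omega(\phi)$ is the region enclosed by $\phi$.

\item[(II) Uniformly $\mathcal{C}^{1,1}$ inclusions.]
Fix $\delta,r>0$. Let $\mathcal{O}_{\delta}$ consist of the $\Omega\in\mathcal{L}$ such that $\omega$ is of class $\mathcal{C}^{1,1}$ and $\dist(x,\Sigma)>\delta$ for all $x\in\omega$.
Let $\mathcal{O}_{\delta,r}$ be the subfamily in which
\begin{equation}\label{eq:ball}
 B_{r}(x+r\nu(x))\subset\omega,\qquad B_{r}(x-r\nu(x))\cap\omega=\emptyset\qquad\text{for all }x\in\Gamma.
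\end{equation}
Then $\Oad$ is $\mathcal{O}_{\delta,r}$, or any subfamily that is closed in it under Hausdorff convergence of the complements.
\end{description}
Type (I) contains the class of \cite[Thm.~2.1.1]{AR24}. Type (II) gives the class of \cite[Thm.~2.2.1]{AR24}, understood as in Remark \ref{rem:reading}.

We recall the standard description of $\mathcal{C}^{1,1}$ sets by balls; see \cite[Sec.~2]{Dal18} and \cite{LP20}.
Suppose that $\omega$ is bounded and open, that $r>0$, and that each $x\in\partial\omega$ admits a unit vector $e$ with $B_{r}(x+re)\subset\omega$ and $B_{r}(x-re)\cap\omega=\emptyset$.
Then $\omega$ is of class $\mathcal{C}^{1,1}$ and $e$ is its inward normal at $x$.
Moreover, \eqref{eq:ball} is equivalent to the bound $|\nu(x)-\nu(y)|\leqslant|x-y|/r$ on $\Gamma$ \cite{LP20}. This last equivalence explains our choice in Remark \ref{rem:reading} and is not used in the proofs.

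\section{Existence of optimal shapes}\label{sec:existence}

\subsection{Existence for both formulations}

\begin{theorem}\label{thm:main}
Let $f\in H^{1/2}(\Sigma)$ and $g\in L^{2}(\Sigma)$.
Let $\Oad\subset\mathcal{L}$ be a non-empty family of type \textup{(I)} or \textup{(II)} or, more generally, any non-empty strictly compact family.
Then each of $J_{N}$ and $J_{D}$ attains its minimum on $\Oad$.
\end{theorem}

All the analysis of the state equation is contained in the next proposition.

\begin{proposition}\label{prop:closed}
Let $\Omega_{n}\to\Omega$ strictly, and let $(p_{n},q_{n})$ be a Cauchy pair of $\Omega_{n}$ for each $n$.
If $(p_{n},q_{n})\rightharpoonup(p,q)$ in $L^{2}(\Sigma)^{2}$, then $(p,q)$ is a Cauchy pair of $\Omega$.
\end{proposition}

To prove it, we first observe that an approximate normal of $\Gamma$ also serves for $\Gamma_{n}$.

\begin{lemma}\label{lem:normal}
Let $\Omega_{n}\to\Omega$ strictly, let $U\subset D$ be an open neighborhood of $\Gamma$, and let $\varepsilon>0$.
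There is $N\in\mathcal{C}_{c}^{\infty}(U;\R^{d})$ with $|N|\leqslant1$ such that
\[
 \|1-N\cdot\nu\|_{L^{2}(\Gamma)}\leqslant\varepsilon
 \qquad\text{and}\qquad
 \limsup_{n\to\infty}\|1-N\cdot\nu_{n}\|_{L^{2}(\Gamma_{n})}\leqslant\varepsilon.
\]
\end{lemma}

\begin{proof}
Approximate $\nu$ in $L^{1}(\Gamma)$ by a continuous field with compact support in $U$, project its values onto the closed unit ball, and mollify.
This gives $N\in\mathcal{C}_{c}^{\infty}(U;\R^{d})$ with $|N|\leqslant1$ and $\int_{\Gamma}(1-N\cdot\nu)\,ds\leqslant\varepsilon^{2}/2$.
By the divergence theorem and strict convergence,
\begin{align*}
 \limsup_{n\to\infty}\int_{\Gamma_{n}}(1-N\cdot\nu_{n})\,ds
 &=\limsup_{n\to\infty}\Big(|\Gamma_{n}|-\int_{\Omega_{n}}\dv N\,dx\Big)\\
 &\leqslant|\Gamma|-\int_{\Omega}\dv N\,dx=\int_{\Gamma}(1-N\cdot\nu)\,ds.
\end{align*}
The boundary integrands take values in $[0,2]$, where $t^{2}\leqslant2t$. Both estimates follow.
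\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:closed}]
Let $u_{n}\in H^{1}(\Omega_{n})$ satisfy \eqref{eq:pair} for $(p_{n},q_{n})$.

\emph{Step 1: weak limits.}
The choice $\psi=u_{n}$ gives
\[
 \|\nabla u_{n}\|_{L^{2}(\Omega_{n})}^{2}+\alpha_{0}\|u_{n}\|_{L^{2}(\Gamma_{n})}^{2}\leqslant\int_{\Sigma}p_{n}q_{n}\,ds,
\]
and the right side is bounded. In particular, $M:=\sup_{n}\|u_{n}\|_{L^{2}(\Gamma_{n})}$ is finite.
With $R:=\sup_{x\in D}|x|$, the divergence theorem for the field $u_{n}^{2}\,x$ yields Friedrichs' inequality in the form
\begin{align*}
 d\int_{\Omega_{n}}u_{n}^{2}\,dx
 &=\int_{\partial\Omega_{n}}u_{n}^{2}\,x\cdot\nu_{n}\,ds-2\int_{\Omega_{n}}u_{n}\,x\cdot\nabla u_{n}\,dx\\
 &\leqslant R\big(\|p_{n}\|_{L^{2}(\Sigma)}^{2}+M^{2}\big)+\int_{\Omega_{n}}\big(u_{n}^{2}+R^{2}|\nabla u_{n}|^{2}\big)\,dx.
\end{align*}
Since $d\geqslant2$, the norms $\|u_{n}\|_{L^{2}(\Omega_{n})}$ are bounded too.

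Extend $u_{n}$ and $\nabla u_{n}$ separately by zero to $D$.
Along a subsequence, they converge weakly in $L^{2}$ to a function $u$ and a vector field $W$.
Both limits vanish almost everywhere outside $\Omega$, because the measure of $\Omega_{n}\setminus\Omega$ tends to zero.
Hence, for every Lipschitz vector field $X$ on $\overline{D}$, the divergence theorem on $\Omega_{n}$ gives
\begin{equation}\label{eq:ell}
 \ell(X):=\lim_{n\to\infty}\int_{\Gamma_{n}}u_{n}X\cdot\nu_{n}\,ds
 =\int_{\Omega}(u\dv X+W\cdot X)\,dx-\int_{\Sigma}p\,X\cdot\nu\,ds.
\end{equation}

\emph{Step 2: the gradient and the trace of $u$.}
Suppose that $X$ vanishes on an open neighborhood $U\subset D$ of $\Gamma$, and take $N$ from Lemma \ref{lem:normal}.
Since $N=0$ wherever $X\neq0$, we have $|X\cdot\nu_{n}|\leqslant\|X\|_{\infty}(1-N\cdot\nu_{n})$ on $\Gamma_{n}$.
The Cauchy--Schwarz inequality gives $|\ell(X)|\leqslant M\|X\|_{\infty}\varepsilon$ for every $\varepsilon>0$, so $\ell(X)=0$.

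Taking $X\in\mathcal{C}_{c}^{\infty}(\Omega;\R^{d})$ in \eqref{eq:ell}, we find that $u\in H^{1}(\Omega)$ and $\nabla u=W$ in $\Omega$.
The divergence theorem on $\Omega$ now turns \eqref{eq:ell} into
\[
 \ell(X)=\int_{\Gamma}uX\cdot\nu\,ds+\int_{\Sigma}(u-p)X\cdot\nu\,ds .
\]
Any smooth field can be cut off near $\Gamma$ without changing it on $\Sigma$.
The last integral therefore vanishes for all smooth $X$, which means that $u=p$ on $\Sigma$. Consequently,
\begin{equation}\label{eq:flux}
 \int_{\Gamma_{n}}u_{n}X\cdot\nu_{n}\,ds\longrightarrow\int_{\Gamma}uX\cdot\nu\,ds
 \qquad\text{for every Lipschitz field }X.
\end{equation}

\emph{Step 3: the Robin term.}
Let $\psi\in\mathcal{C}_{c}^{\infty}(\R^{d})$, and take $N$ from Lemma \ref{lem:normal} with $U=D$. Write
\[
 \int_{\Gamma_{n}}\alpha u_{n}\psi\,ds
 =\int_{\Gamma_{n}}u_{n}(\alpha\psi N)\cdot\nu_{n}\,ds+\int_{\Gamma_{n}}\alpha\psi u_{n}(1-N\cdot\nu_{n})\,ds,
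\]
and split $\int_{\Gamma}\alpha u\psi\,ds$ in the same way.
We apply \eqref{eq:flux} to the first terms and Lemma \ref{lem:normal} to the second terms, and obtain
\[
 \limsup_{n\to\infty}\Big|\int_{\Gamma_{n}}\alpha u_{n}\psi\,ds-\int_{\Gamma}\alpha u\psi\,ds\Big|
 \leqslant\|\alpha\psi\|_{\infty}\big(M+\|u\|_{L^{2}(\Gamma)}\big)\varepsilon.
\]
As $\varepsilon$ is arbitrary and the extended gradients converge weakly,
\[
 a_{\Omega}(u,\psi)=\lim_{n\to\infty}a_{\Omega_{n}}(u_{n},\psi)=\lim_{n\to\infty}\int_{\Sigma}q_{n}\psi\,ds=\int_{\Sigma}q\psi\,ds.
\]
The restrictions of such $\psi$ are dense in $H^{1}(\Omega)$, so \eqref{eq:pair} holds.
\end{proof}

It remains to check the geometry.
For type (II), compactness and convergence of the perimeters are known; see \cite{Dal18} and \cite[Prop.~1 and Lem.~2]{PRS22}.
We include a short proof. As in \cite{PRS22}, the limit set is found with signed distance functions.

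\begin{lemma}\label{lem:compact}
Families of type \textup{(I)} or \textup{(II)} are strictly compact.
\end{lemma}

\begin{proof}
\emph{Type} (I).
Pass to a subsequence with $\phi_{n}\to\phi\in\Vad$ in $\mathcal{C}^{1}$. Then $|\Gamma_{n}|=\int_{0}^{1}|\phi_{n}'|\,dt\to|\Gamma|$.
If $x\notin\Gamma$, the curves $\phi_{n}$ and $\phi$ have the same winding number about $x$ as soon as $\|\phi_{n}-\phi\|_{\infty}<\dist(x,\Gamma)$.
Thus $\chi_{\Omega_{n}}\to\chi_{\Omega}$ almost everywhere, and hence in $L^{1}(D)$.

\emph{Type} (II).
The functions $b_{n}:=\dist(\cdot,\omega_{n})-\dist(\cdot,\R^{d}\setminus\omega_{n})$ are $1$-Lipschitz and uniformly bounded on $D$.
Along a subsequence, they converge locally uniformly on $\R^{d}$ to a $1$-Lipschitz function $b$.
Set $\omega:=\{b<0\}$ and $\Omega:=D\setminus\overline{\omega}$.
Each point of $\omega$ belongs to $\omega_{n}$ for large $n$, so it lies in $D$ at distance greater than $\delta$ from $\Sigma$.

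Consider any cluster point $(x,e)$ of a sequence $(x_{n},\nu_{n}(x_{n}))$ with $x_{n}\in\Gamma_{n}$.
By \eqref{eq:ball}, $b(x)=0$ and $b(x\pm re)=\mp r$. Therefore
\[
 b<0\ \text{ on }B_{r}(x+re),\qquad b>0\ \text{ on }B_{r}(x-re).
\]
In particular, $\omega\neq\emptyset$.
Every zero $x$ of $b$ occurs in such a cluster point, because $\dist(x,\Gamma_{n})=|b_{n}(x)|\to0$.
It follows that $\Gamma:=\partial\omega$ equals $\{b=0\}$, that $\omega$ is of class $\mathcal{C}^{1,1}$ and satisfies \eqref{eq:ball}, and that every cluster point has the form $(x,\nu(x))$ with $x\in\Gamma$.
Also, $\chi_{\Omega_{n}}\to\chi_{\Omega}$ pointwise off $\Gamma$, and hence in $L^{1}(D)$.

Let $0<\varepsilon<1$. Since $\nu$ is continuous on $\Gamma$, there is $N\in\mathcal{C}_{c}^{\infty}(D;\R^{d})$ with $|N|\leqslant1$ and $N\cdot\nu>1-\varepsilon$ on $\Gamma$.
The form of the cluster points forces $N\cdot\nu_{n}>1-\varepsilon$ on $\Gamma_{n}$ for large $n$. Thus
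\[
 (1-\varepsilon)|\Gamma_{n}|\leqslant\int_{\Omega_{n}}\dv N\,dx\longrightarrow\int_{\Omega}\dv N\,dx\leqslant|\Gamma|,
\]
and $\limsup_{n}|\Gamma_{n}|\leqslant|\Gamma|$.

Finally, suppose that $\Omega$ is disconnected.
As $\Omega$ is Lipschitz, its closure is then covered by two disjoint open sets $A$ and $B$, both meeting $\Omega$.
The compact set $\overline{D}\setminus(A\cup B)$ lies in $\omega$, and so in $\omega_{n}$ for large $n$.
Then $\Omega_{n}\subset A\cup B$, and $\Omega_{n}$ meets both sets for large $n$. This contradicts its connectedness.
Hence $\Omega\in\mathcal{O}_{\delta,r}$.
The convergence of $b_{n}$ implies Hausdorff convergence of the complements, so $\Omega\in\Oad$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $J$ be $J_{N}$ or $J_{D}$. We may assume that its infimum is finite.
Take a minimizing sequence $\{\Omega_{n}\}$ with finite costs, and define Cauchy pairs of $\Omega_{n}$ by
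\[
 (p_{n},q_{n}):=
 \begin{cases}
 (f,\partial_{\nu}u_{D}(\Omega_{n})) &\text{if }J=J_{N},\\
 (u_{N}(\Omega_{n})|_{\Sigma},g) &\text{if }J=J_{D}.
 \end{cases}
\]
In both cases $2J(\Omega_{n})=\|(p_{n},q_{n})-(f,g)\|_{L^{2}(\Sigma)^{2}}^{2}$, so the pairs are bounded.
By Lemma \ref{lem:compact} or by hypothesis, we can pass to a subsequence such that $\Omega_{n}\to\Omega\in\Oad$ strictly and $(p_{n},q_{n})\rightharpoonup(p,q)$.
Proposition \ref{prop:closed} shows that $(p,q)$ is a Cauchy pair of $\Omega$, with $p=f$ in the first case and $q=g$ in the second. Therefore
\[
 J(\Omega)=\tfrac12\|(p,q)-(f,g)\|_{L^{2}(\Sigma)^{2}}^{2}\leqslant\liminf_{n\to\infty}J(\Omega_{n})=\inf_{\Oad}J.\qedhere
\]
\end{proof}

\begin{remark}
Multiple measurements require no further work. For a finite sum of functionals $J_{N}$ or $J_{D}$ with data $(f^{(i)},g^{(i)})$, each summand is bounded along a minimizing sequence. One then applies Proposition \ref{prop:closed} to each of them along a common subsequence.
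\end{remark}

\subsection{Why a uniform cone condition is not enough}

The following example justifies Remark \ref{rem:reading}. It plays no part in the proof of Theorem \ref{thm:main}.
Its mechanism is the increase of the Robin coefficient under boundary oscillations, described by Dancer and Daners \cite{DD97}.

\begin{proposition}\label{prop:example}
Let $d=2$, $\alpha=1$, $\delta>0$, and $D=B_{1+\delta}(0)$.
There are positive constants $f$ and $g$ for which $J_{D}$ has no minimizer on $\mathcal{O}_{\delta}$.
For all sufficiently small $\varepsilon>0$, the same is true on the subfamily of domains in $\mathcal{O}_{\delta}$ with the $\varepsilon$-cone property.
\end{proposition}

\begin{proof}
We use polar coordinates $(\rho,t)$. Put
\[
 \theta:=\frac{1}{2\pi}\int_{0}^{2\pi}\sqrt{1+\cos^{2}t}\,dt>1,\qquad v:=\frac{1}{\theta}+\log\rho,
\]
and let $(f,g)$ be the Cauchy data of $v$ on $\Sigma$.

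Suppose that $J_{D}(\Omega)=0$ for some $\Omega\in\mathcal{O}_{\delta}$. By unique continuation, $u_{N}=v$ in the connected set $\Omega$.
At a point $x\in\Gamma$ of largest modulus $\rho$, we have $0<\rho\leqslant1$ and $\nu=-x/\rho$.
Hence $\partial_{\nu}v+v=-1/\rho+1/\theta+\log\rho<0$ at $x$. By continuity, the Robin condition fails on an arc of $\Gamma$, a contradiction.
So $J_{D}>0$ on $\mathcal{O}_{\delta}$.

For $n\geqslant4$, let $\omega_{n}:=\{\rho<r_{n}(t)\}$ with $r_{n}(t):=1-(1+\sin nt)/n$.
Since $1/2\leqslant r_{n}\leqslant1$ and $|r_{n}'|\leqslant1$, the domains $\Omega_{n}$ belong to $\mathcal{O}_{\delta}$ and are uniformly Lipschitz. They thus share the $\varepsilon$-cone property for all small $\varepsilon$.
It suffices to prove that $J_{D}(\Omega_{n})\to0$.

Set $w_{n}:=u_{N}(\Omega_{n})-v$ and $E_{n}^{2}:=a_{\Omega_{n}}(w_{n},w_{n})$ with $E_{n}\geqslant 0$.
On $\Gamma_{n}$ we have $\partial_{\nu}v\,ds=-dt$, so Green's formula gives
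\[
 E_{n}^{2}=\int_{0}^{2\pi}m_{n}(t)\,w_{n}(r_{n}(t),t)\,dt,\qquad
 m_{n}:=1-\Big(\frac1\theta+\log r_{n}\Big)\sqrt{r_{n}^{2}+(r_{n}')^{2}}.
\]
By the choice of $\theta$, the functions $m_{n}$ tend to zero weakly in $L^{2}$, and hence strongly in $H^{-1/2}$, on the unit circle.
Let $z_{n}(t):=w_{n}(1,t)$, and let $C$ denote constants independent of $n$.
The definition of $E_{n}$ and integration along radii give
\[
 \|w_{n}(r_{n}(\cdot),\cdot)\|_{L^{2}}\leqslant CE_{n},\qquad
 \|w_{n}(r_{n}(\cdot),\cdot)-z_{n}\|_{L^{2}}\leqslant Cn^{-1/2}E_{n}.
\]
Thus $\|z_{n}\|_{L^{2}}\leqslant CE_{n}$.
The Poincar\'e and trace inequalities on the fixed annulus $\{1<\rho<1+\delta\}$ then give $\|z_{n}\|_{H^{1/2}}+\|w_{n}\|_{L^{2}(\Sigma)}\leqslant CE_{n}$.
It follows that
\[
 E_{n}^{2}\leqslant C\big(\|m_{n}\|_{H^{-1/2}}+n^{-1/2}\big)E_{n}.
\]
Hence $E_{n}\to0$, and $J_{D}(\Omega_{n})=\frac12\|w_{n}\|_{L^{2}(\Sigma)}^{2}\to0$.
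\end{proof}

\section{Conclusion}\label{sec:conclusion}

On strictly compact classes, both least-squares formulations have solutions for the same reason: Cauchy pairs are stable under weak limits when the domains converge in measure and in perimeter.
Smoothness of the inclusions beyond Lipschitz regularity is used only to verify compactness of the class.
The example shows that a cone condition, which bounds the perimeters without making them converge, does not ensure existence for general data.

\end{document}
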